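# Dimension-Free Richardson-Romberg Extrapolation of SGLD for Log-Concave Regression with Random or Lattice-Like Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson-Romberg (RR) extrapolation lowers the bias of Stochastic Gradient Langevin Dynamics (SGLD), but its known guarantees hide constants that depend on the dimension $d$. We ask whether the gain survives when $d$ grows and the step size does not shrink. In general it does not: there are smooth targets with condition number at most 2 on which extrapolation of any order leaves a first-order bias. Our main result is that the gain survives, at every order, for regression posteriors with a Gaussian prior, smooth convex losses and $N=\mathcal O(d)$ observations. The design may be dense, with independent rows that are Lipschitz images of Gaussian vectors with bounded means, or sparse with polynomial volume growth. Mini-batches may be independent and of size proportional to $N$, or reshuffled and of any size. For posterior means and smooth predictions, $m$ chains have bias $\mathcal O(h^m)$, where $h$ is the diffusion time of a sweep through the data. They reach mean squared error $\mathcal O(K^{-2m/(2m+1)})$ in $\mathcal O(K)$ passes, with constants independent of $d$ and $N$. For dense designs, errors are averaged over the design outside an event of probability at most $e^{-d}$. The result covers high-dimensional Bayesian logistic regression with correlated Gaussian features and needs no weak-interaction condition.

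## 1 Introduction

Stochastic gradient MCMC is meant for large models. Its basic algorithm, SGLD [2], has a bias proportional to the step size [4]. Durmus, Şimşekli, Moulines, Badeau and Richard [1] cancelled this term by combining two chains with step sizes $\gamma$ and $\gamma/2$. Their algorithm, SGRRLD, has mean squared error (MSE) at most $C(\gamma^4+1/(K\gamma))$ after $K$ iterations. In a linear Gaussian experiment, they also observed that extrapolation roughly squares the error in every dimension tested.

The theory leaves this last observation open, because $C$ depends on the model in an unspecified way. This matters at scale. If the expansion behind the method is really in powers of $\gamma\sqrt d$, then extrapolation helps only at step sizes that large problems cannot afford.

Earlier work addresses the order or the dimension. Expansions of the bias and higher-order schemes are available in fixed dimension [3, 4, 5, 6, 7]. For strongly log-concave targets, the Wasserstein bias of SGLD is bounded by a multiple of $\gamma\sqrt d$ plus a gradient noise term [8]. Low-dimensional statistics can have a much smaller bias than the full distribution [9]. This effect, called delocalization of bias, has been proved under sparse or weak interactions [10, 11, 12]. These are bounds for a single chain, and they do not control the cancellation between chains. For dense random designs, dynamical mean-field theory describes the limit $d\to\infty$ [13, 14]. To our knowledge, no expansion of the SGLD bias to all orders, uniform in the dimension, was known for interacting non-Gaussian posteriors.

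In this paper, we prove such an expansion for regression posteriors with a Gaussian prior, smooth convex losses and $N=\mathcal O(d)$. The design is either dense and random, or sparse with polynomial growth. Each sweep of the algorithm must use a fixed fraction of the data without repetition. Under these conditions, stated precisely in Section 3, we obtain the following.

- The bias of posterior means and smooth predictions has an expansion to every order, with coefficients and remainders bounded independently of $d$ and $N$ (Theorem 1).
- The fixed-step MSE bound of [1] holds with a dimension-free constant, and so does its analogue of every order. Accuracy $\varepsilon$ costs $\mathcal O(\varepsilon^{-2-1/m})$ passes over the data (Theorem 2).

We also show that strong convexity and bounds on all derivatives do not suffice for such a result, even at second order (Theorem 3).

The dense case is the difficult one. Convexity controls perturbations of the chain in the Euclidean norm. Higher-order terms involve products of perturbations, and these are of the right size only if the perturbations spread evenly over the observations. We prove that derivatives of all orders with respect to the step sizes spread in this way, uniformly in time. The argument starts from the leave-one-out method [15, 16]. It closes through a Gaussian integration by parts and an induction in Schatten norms of index below 2.

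## 2 Preliminaries

### 2.1 Stochastic Gradient Langevin Dynamics

Let $A\in\mathbb R^{N\times d}$ have rows $a_1,\dots,a_N$. The target is $\pi\propto e^{-U}$, where

$$U(\theta)=\tfrac12|\theta-\theta_0|^2+\sum_{n=1}^N\ell_n(\langle a_n,\theta\rangle).\tag{1}$$

We condition on the responses, which are absorbed into the losses $\ell_n$. The prior variance is normalized to one by rescaling $\theta$. Started at $\theta_0$, SGLD with step size $\gamma$ and mini-batches $R_k\subset\{1,\dots,N\}$ of size $B$ is

$$\theta_k=\theta_{k-1}-\gamma\Big[\theta_{k-1}-\theta_0+\frac NB\sum_{n\in R_k}\ell_n'(\langle a_n,\theta_{k-1}\rangle)\,a_n\Big]+\sqrt{2\gamma}\,Z_k,\tag{2}$$

where the $Z_k$ are independent standard Gaussian vectors, independent of $A$.

We group the iterations into *sweeps* of $S$ consecutive steps with disjoint mini-batches, and set $h=S\gamma$. The independent mini-batches of [1] correspond to $S=1$. Random reshuffling [17] corresponds to $S=\lfloor N/B\rfloor$. A sweep costs at most one pass over the data. We write $Q_h$ for the Markov kernel of one sweep and $\pi_h$ for its invariant law.

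### 2.2 Richardson-Romberg Extrapolation

For $m\ge1$, the multi-step weights of [5] are

$$\alpha_j=\frac{(-1)^{m-j}j^m}{j!\,(m-j)!},\qquad j=1,\dots,m.$$

They satisfy $\sum_j\alpha_jP(h/j)=P(0)$ for every polynomial $P$ of degree less than $m$. Hence $\sum_j\alpha_j\pi_{h/j}(f)$ cancels the first $m-1$ powers of $h$ in an expansion of $\pi_h(f)$.

## 3 Stochastic Gradient Richardson-Romberg Langevin Dynamics in High Dimension

We run $m$ chains from $\theta_0$ with the same mini-batch scheme. Chain $j$ uses step size $\gamma/j$ and makes $jK$ sweeps. The estimator is

$$\hat\pi^{\rm R}_K(f)=\sum_{j=1}^m\frac{\alpha_j}{jK}\sum_{s=1}^{jK}f\big(\theta^{(j)}_{sS}\big).\tag{3}$$

For $m=2$ and $S=1$, this is fixed-step SGRRLD. The chains may share their Brownian increments, as in [1], or be coupled in any other way.

Fix $\kappa\ge1$ and positive constants $L_0,L_1,\dots$. None of them has to be small.

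**A1.** $N\le\kappa d$ and $\max_i|\theta_{0,i}|\le\kappa$. Each $\ell_n$ is deterministic, smooth and convex, with $|\ell_n'(0)|\le\kappa$ and $\sup|\ell_n^{(j)}|\le L_j$ for $j\ge2$.

**A2.** $SB\ge N/\kappa$. The lists of mini-batches of successive sweeps are i.i.d. and independent of $A$ and $(Z_k)$. Every index is used in a given sweep with probability $SB/N$.

Thus A2 allows independent mini-batches with $B\ge N/\kappa$, reshuffling with any $B\ge1$ (for $\kappa\ge2$), and a fixed cyclic order when $B$ divides $N$. On the design we assume one of the next two conditions.

**A3 (dense).** The rows are independent and $a_n=\Phi_n(g_n)/\sqrt d$. Here $g_n$ is a standard Gaussian vector of any dimension, $\Phi_n$ is $\kappa$-Lipschitz, and $|\mathbb E\Phi_n(g_n)|\le\kappa$.

**A4 (sparse).** $A$ is deterministic. Every row and column has at most $\kappa$ nonzero entries, each bounded by $\kappa$ in absolute value. Join two coordinates when they occur in a common row. In this graph, balls of radius $r$ have at most $\kappa(1+r)^\kappa$ vertices.

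A *probe* is a row of $A$, or, under A3, a new independent row satisfying A3, or, under A4, a coordinate vector. A *local statistic* is a function

$$f(\theta)=\varphi(\langle b_1,\theta\rangle,\dots,\langle b_r,\theta\rangle),\qquad r\le\kappa,$$

or a deterministic convex combination of such functions. Here the $b_i$ are probes, and $\varphi$ is deterministic and smooth with $\|D^j\varphi(x)\|\le L_j(1+|x|)^\kappa$ for all $j\ge0$. Examples are predictive probabilities at training or test points and the average log-likelihood.

Let $\Omega_0=\{\|A\|\le\kappa_0\}$, where $\|\cdot\|$ is the operator norm. For a suitable $\kappa_0=\kappa_0(\kappa)$, this event has probability at least $1-e^{-d}$ under A3 (Lemma S1) and is certain under A4. In the main text,

$$\|X\|_p=\mathbb E[\,|X|^p\mathbf 1_{\Omega_0}]^{1/p},$$

where the expectation is over the design, the probes and the algorithm. The target $\pi$ is always the posterior for the realized design.

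## 4 Convergence Analysis

We begin with the stationary bias. Complete proofs of all three theorems are in the supplementary document.

**Theorem 1.** *Assume A1, A2, and either A3 or A4. There is $h_0>0$, depending only on $\kappa$ and $L_2$, such that on $\Omega_0$ the kernel $Q_h$ has a unique invariant law for $0<h\le h_0$. For every local statistic $f$ there are coefficients $c_1,c_2,\dots$, which are functions of the design and the probes, such that for all $m\ge1$, $2\le p<\infty$ and $0<h\le h_0$,*

$$\|c_m\|_p\le C,\qquad\Big\|\pi_h(f)-\pi(f)-\sum_{j=1}^{m-1}c_jh^j\Big\|_p\le Ch^m .$$

*In particular,*

$$\Big\|\sum_{j=1}^m\alpha_j\pi_{h/j}(f)-\pi(f)\Big\|_p\le Ch^m .\tag{4}$$

*The constant $C$ depends only on $m$, $p$, $\kappa$ and $(L_j)$.*

*Proof (Sketch).* Give sweep $s$ its own length $\epsilon_s^2$. A perturbation identity writes the coefficients and the remainder as sums of mixed derivatives of $\mathbb E f(\theta_k)$ in the $\epsilon_s$. Each mixed derivative $v$ of $\theta_k$ solves a contracting linear recursion, forced by entrywise products of lower derivatives of $A\theta$. The induction therefore needs $\langle a_n,v\rangle=\mathcal O(1)$, whereas contraction gives only $|v|=\mathcal O(\sqrt d)$.

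Under A3, integration by parts bounds $\langle a_n,v\rangle$ in terms of $|v|/\sqrt d$ and the nuclear norm of $\partial v/\partial a_n$ divided by $d$. Once observation $n$ is removed from the Hessian, the Euclidean bound suffices to control this nuclear norm. This closes the induction. Under A4, we use spatial decay of the linearized dynamics instead. $\square$

The order in (4) is exact. With zero losses and $S=1$, each coordinate has stationary variance $(1-h/2)^{-1}$, and extrapolation leaves an error of order $h^m$.

We next bound the error after finitely many sweeps.

**Theorem 2.** *Assume A1, A2, and either A3 or A4. Let $m,K\ge1$ and $0<h\le h_0$. The following hold with $C$ depending only on $m$, $\kappa$ and $(L_j)$.*

*a) For every local statistic $f$,*

$$\big\|\hat\pi_K^{\rm R}(f)-\pi(f)\big\|_2^2\le C\Big(h^{2m}+\frac1{Kh}\Big).$$

*b) Suppose that the mini-batches follow a fixed cyclic order. Let $f(\theta)=N^{-1}\sum_n\varphi_n(\langle a_n,\theta\rangle)$ be an average of local statistics with $|\varphi_n'|\le\kappa$. Then the last iterates satisfy*

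$$\Big\|\sum_{j=1}^m\alpha_jf\big(\theta^{(j)}_{jKS}\big)-\pi(f)\Big\|_2^2\le C\Big(h^{2m}+e^{-Kh}+\frac1N\Big).$$

*Proof (Sketch).* The estimates behind Theorem 1 show that local statistics forget the past exponentially fast, with a dimension-free prefactor. This bounds the transient bias and the autocovariances. Part b) also uses the Gaussian Poincaré inequality. $\square$

With $h=h_0K^{-1/(2m+1)}$, part a) gives an MSE of order $K^{-2m/(2m+1)}$ in at most $m(m+1)K/2$ passes. For $m=2$, this is the rate $K^{-4/5}$ of [1], now uniform in the size of the model. No warm start is needed, and no factor $\log d$ appears.

The same bound holds for $d^{-1}$ times the squared Euclidean error in the posterior mean. Under A3, take $f(\theta)=\langle b,\theta\rangle$ with $b\sim\mathcal N(0,\mathrm{Id}/d)$. Under A4, average over the coordinates.

In part b), take $h=h_0N^{-1/(2m)}$ and $K=\lceil h^{-1}\log N\rceil$. The error is then $\mathcal O(N^{-1/2})$, the accuracy guaranteed by one exact posterior draw. The cost is $\mathcal O(N^{1/(2m)}\log N)$ passes, which is below any prescribed power of $N$ when $m$ is large. Without extrapolation, the same bound asks for $N^{1/2}\log N$ passes.

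Finally, some structure beyond convexity and smoothness is necessary.

**Theorem 3.** *For every $d\ge1$ and $0<h\le1/2$ there is a smooth rotation-invariant potential $U$ on $\mathbb R^d$ with $\mathrm{Id}\preceq\nabla^2U\preceq2\,\mathrm{Id}$ and $\sup\|D^jU\|\le C_j$ for $j\ge3$, where the $C_j$ are absolute constants, that has the following property. Let $\pi_s$ be the invariant law of the Langevin algorithm with exact gradients and step size $s$. Let $f$ be the square of any coordinate. Then, for every $m\ge2$,*

$$\Big|\sum_{j=1}^m\alpha_j\pi_{h/j}(f)-\pi(f)\Big|\ge\frac{h}{12\,(m-1)!}-C_m'\big(h^2+d^{-1/2}\big),$$

*where $C'_m$ depends only on $m$.*

*Proof (Sketch).* The laws $\pi_{h/j}$ concentrate on different thin shells. We change a Gaussian potential only where the coarsest chain can see it. $\square$

On these targets, extrapolation does not improve the order of the bias when $d^{-1/2}\ll h\ll1$.

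## 5 Examples

### 5.1 Bayesian Logistic Regression

Let $x_n\sim\mathcal N(0,\Sigma)$ be independent, with $\|\Sigma\|\le\kappa^2/4$ and $N\le\kappa d$, and put $a_n=x_n/\sqrt d$. Given the features, draw independent labels with $\mathbb P(\mathsf y_n=\pm1)=F(\pm\langle a_n,\theta^\star\rangle)$. Here $F$ is the logistic function and $\theta^\star$ is arbitrary. The losses $\ell_n(t)=-\log F(\mathsf y_nt)$ and $\theta_0=0$ satisfy A1.

Given the labels, the rows remain independent, and $x_n$ is $\Sigma^{1/2}$ times a vector whose density with respect to the standard Gaussian is log-concave and at most 2. That vector has mean of norm at most 2. By Caffarelli's contraction theorem [22], it is a 1-Lipschitz image of a standard Gaussian. So A3 holds for every realization of the labels, and Theorems 1 and 2 apply.

If moreover $\Sigma=\mathrm{Id}$ and $\max_i|\theta_i^\star|\le\kappa|\theta^\star|/\sqrt d$, coordinate vectors may also be used as probes (Remark S7). The theorems then cover smooth statistics of every individual coefficient.

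### 5.2 Large-Scale Lattice Models

Let the coordinates be the sites of a box in $\mathbb Z^2$. Take a row $e_i$ with a logistic loss for each observed site. Take a row $e_i-e_j$ with the edge-preserving penalty $\lambda\sqrt{1+t^2}$ for each edge. For any fixed $\lambda>0$, A1 and A4 hold with constants independent of the size of the box.

## 6 Conclusion

For log-concave regression posteriors satisfying A1, A2 and either A3 or A4, RR extrapolation attains every order at step sizes that do not depend on the dimension once they are measured per sweep. For general smooth, strongly log-concave targets it does not.

Our results concern fixed step sizes and smooth statistics, and we have not tracked how the constants grow with $m$ and $\kappa$. They do not cover independent mini-batches of size $o(N)$, or nonconvex posteriors such as the matrix factorization model of [1].

## References

[1] A. Durmus, U. Şimşekli, É. Moulines, R. Badeau, G. Richard. Stochastic gradient Richardson-Romberg Markov chain Monte Carlo. *NIPS*, 2016.

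[2] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[3] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

[4] S. Vollmer, K. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 2016.

[5] G. Pagès. Multi-step Richardson-Romberg extrapolation: remarks on variance control and complexity. *Monte Carlo Methods Appl.*, 2007.

[6] G. Pagès, F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.*, 2018.

[7] X. Ye, Y. Wang, G. Lin, C. X. Kong. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.

[8] D. Paulin, P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

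[9] A. Durmus, A. Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *Ann. Appl. Probab.*, 2024.

[10] Y. Chen, X. Cheng, J. Niles-Weed, J. Weare. Convergence of unadjusted Langevin in high dimensions: delocalization of bias. arXiv:2408.13115.

[11] D. Lacker, F. Zhou. A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo. Preprint, 2025.

[12] Y. Chen, X. Cheng, J. Niles-Weed, J. Weare. Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin. arXiv:2607.15208.

[13] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. Preprint, 2021.

[14] Z. Fan, J. Ko, B. Loureiro, Y. M. Lu, Y. Shen. Dynamical mean-field analysis of adaptive Langevin diffusions. Preprints, 2025.

[15] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 2018.

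[16] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[17] L. Shaw, P. A. Whalley. Random reshuffling for stochastic gradient Langevin dynamics. Preprint, 2025.

[18] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

[19] P. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 1968.

[20] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.

[21] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[22] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[23] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[24] H. Whitney. Differentiable even functions. *Duke Math. J.*, 1943.

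---

# SUPPLEMENTARY DOCUMENT

## 1 Notations and Reductions

Throughout Sections 1–5 we assume A1, A2, and A3 or A4. Put $\beta=N/(SB)\in[1,\kappa]$.

**Truncation.** Under A4 set $\chi=1$ and $\kappa_0=\kappa^2$. Under A3 let $\chi(A)$ be the convolution of $\min\{1,(\kappa_0+2-\|A\|)_+\}$ with a smooth radial probability density supported in the Frobenius unit ball. Then $\chi$ is smooth, 1-Lipschitz, equal to 1 on $\Omega_0$, and zero when $\|A\|\ge\kappa_0+3$.

We replace every $\ell_n$ by $\chi\ell_n$ in (1) and (2). Nothing changes on $\Omega_0$. It therefore suffices to prove the bounds for the modified model, and from now on $\|\cdot\|_p$ is the ordinary $L^p$ norm. Choose

$$h_0\le\tfrac12,\qquad\kappa L_2h_0\{2(\kappa_0+3)^2+1\}\le1.\tag{S1}$$

Under A4, $h_0$ is decreased once more in Lemma S5.

**Variable sweeps.** In Sections 1–3 the mini-batches are fixed, and all bounds are uniform over their choice. Sweep $s$ has length $h_s=\epsilon_s^2\le h_0$, and $t_s=h_1+\dots+h_s$. We write $k\in s$ when step $k$ belongs to sweep $s$. When $k$ and $s$ occur in one formula, this relation is understood.

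Let $\Pi_k$ be the coordinate projection of $\mathbb R^N$ onto $R_k$. For a sequence $v=(v_k)$ of vectors or matrices with $d$ rows, define

$$O_sv=\sum_{k\in s}\Pi_kAv_{k-1},\qquad T_s=\sum_{j,k\in s,\ j<k}\Pi_kAA^\top\Pi_j .$$

Write the chain as $\theta_k=w_k+u_k$, where $w_0=\theta_0$, $u_0=0$, and

$$\begin{aligned}w_k&=w_{k-1}-(h_s/S)(w_{k-1}-\theta_0)+\epsilon_s\sqrt{2/S}\,Z_k,\\ u_k&=(1-h_s/S)u_{k-1}-\beta h_s\chi A^\top\Pi_k\,\ell'(z_s),\qquad z_s=O_s\theta .\end{aligned}\tag{S2}$$

Here $\ell'(z)=(\ell_n'(z_n))_n$, and $\circ$ will denote the entrywise product. The process $w$ does not depend on $A$.

**Size of random variables.** We write $X\prec\omega$ if $\|X\|_p\le C\omega$ for every finite $p$. The constant may depend on $p$, $\kappa$, $(L_j)$, the order of differentiation and the Schatten index. It is uniform in everything else. By Hölder's inequality, such bounds can be multiplied.

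**Schatten norms.** Let $[M]_q=(d^{-1}\sum_i\mathsf s_i^q)^{1/q}$, where the $\mathsf s_i$ are the singular values of $M$. We use the following facts.

- $[MM']_q\le\|M\|\,[M']_q$, and $[MM']_q\le[M]_r[M']_{q'}$ when $1/q=1/r+1/q'$.
- For matrices with $d$ columns, $[M]_q$ is nondecreasing in $q$.
- $[xy^\top]_q\le d^{-1/2}|x||y|$ for $q\le2$.
- If every entry of $x\in\mathbb R^N$ is $\prec\omega$, then $[\operatorname{diag}x]_r\prec\omega$ for every finite $r$.

**Time weights.** Let $I$ be a finite set of sweeps. If $I=\emptyset$, put $\omega_s=1$. Otherwise put $\omega_s=\mathbf 1_{s\ge i}\,e^{-(t_s-t_i)/2}$, where $i=\min I$. Set $\sigma_s=(h_s+\mathbf 1_{s\in I})\omega_s$. Since $\sum_{r\le s}h_re^{-(t_s-t_r)/4}\le C$, we have

$$\omega_{s-1}\le2\omega_s,\qquad\sum_{r\le s}e^{-3(t_s-t_r)/4}\sigma_r\le C(1+|I|)\,\omega_s .\tag{S3}$$

For a multi-index $\nu$, let $\partial^\nu=\prod_s\partial_{\epsilon_s}^{\nu_s}$. We write $\omega^\nu,\sigma^\nu$ for the weights of $I=\{s:\nu_s>0\}$.

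## 2 Linear Estimates

The matrix $T_s$ is a triangular truncation, as in the analysis of cyclic methods [18].

**Lemma S1.** *Under A3, there is $\kappa_0=\kappa_0(\kappa)$ with $\mathbb P(\|A\|>\kappa_0x)\le e^{-dx^2}$ for $x\ge1$. Moreover $\|A\|\prec1$ and $\|T_s\|\prec1$.*

*Proof.* For unit vectors $e,e'$, the variable $\langle e,Ae'\rangle$ is a $\kappa/\sqrt d$-Lipschitz function of $(g_n)$. Its mean is at most $\kappa\sqrt{N/d}$ in absolute value. Gaussian concentration and a union bound over $1/4$-nets, with at most $9^{N+d}$ pairs, give the first claim.

For unit $e,e'\in\mathbb R^N$, we have $\langle e,T_se'\rangle=\sum_ne_n\langle a_n,W_n\rangle$. The sum is over the indices used in the sweep, and $W_n$ is the sum of $e'_ja_j$ over earlier mini-batches. Note that $|W_n|\le\|A\|$.

On $\{\|A\|\le r\}$, the means $\mathbb Ea_n$ contribute at most $\kappa r\sqrt{N/d}$. The rest equals $\sum_ne_n\langle a_n-\mathbb Ea_n,W_n\rangle\mathbf 1_{|W_n|\le r}$. In the order of the sweep, this is a martingale with conditionally sub-Gaussian increments and total variance proxy at most $\kappa^2r^2/d$. The same net argument with $r=\kappa_0x$ gives $\mathbb P(\|T_s\|>Cx^2)\le2e^{-dx^2}$ for $x\ge1$. $\square$

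Let $\nabla_n$ denote the Jacobian with respect to the row $a_n$. The next proof uses the Stein kernel construction of [20].

**Lemma S2.** *Assume A3. Let $v\in\mathbb R^d$ be a $C^1$ function of $a_n$, which may also depend on variables independent of $a_n$. For $p\ge2$,*

$$\|\langle a_n,v\rangle\|_p\le C\big(d^{-1/2}\|\,|v|\,\|_p+\|\,[\nabla_nv]_1\|_p\big).$$

*Proof.* Condition on the other variables and drop the index $n$. Let $\nabla^*F=\langle g,F\rangle-\operatorname{div}F$ be the Gaussian divergence. Meyer's inequality [21, Proposition 1.5.8] gives, with $c_p$ independent of the dimension,

$$\|\nabla^*F\|_p\le c_p\big(\|\,|F|\,\|_p+\|\,\|DF\|_{\rm HS}\|_p\big)$$

for every vector field $F$ in the Gaussian Sobolev space $W^{1,p}$.

For $e\in\mathbb R^d$, let $\phi_e=\langle e,\Phi-\mathbb E\Phi\rangle$. With $\mathsf P_t$ the Ornstein-Uhlenbeck semigroup, define the matrix field $\tau$ by $\tau e=\int_0^\infty\nabla\mathsf P_t\phi_e\,dt$. Then $\nabla^*(\tau e)=\phi_e$. Since $\nabla\mathsf P_t=e^{-t}\mathsf P_t\nabla$, we also have $\|\tau\|\le\kappa$. Mehler's formula gives

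$$\nabla^2\mathsf P_t\phi_e(g)=\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\;\mathbb E_{g'}\Big[\nabla\phi_e\big(e^{-t}g+\sqrt{1-e^{-2t}}\,g'\big)\,g'^\top\Big].$$

By Bessel's inequality, the expectation has Hilbert-Schmidt norm at most $\kappa|e|$. The prefactor integrates to 1. Thus $\|D(\tau e)\|_{\rm HS}\le\kappa|e|$ at every point and for every $e$.

Regard $v$ as a function of $g$. Its Jacobian $Dv=d^{-1/2}(\nabla_nv)D\Phi$ has nuclear norm at most $\kappa\sqrt d\,[\nabla_nv]_1$. By the product rule,

$$\langle\Phi-\mathbb E\Phi,v\rangle=\nabla^*(\tau v)+\operatorname{tr}(Dv\,\tau).$$

Each of $|\tau v|$, $\|D(\tau v)\|_{\rm HS}$ and $|\operatorname{tr}(Dv\,\tau)|$ is at most $\kappa|v|+\kappa^2\sqrt d\,[\nabla_nv]_1$. Apply Meyer's inequality, add $|\langle\mathbb E\Phi,v\rangle|\le\kappa|v|$, and divide by $\sqrt d$. Integrating $p$-th powers over the other variables finishes the proof. $\square$

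Given any vectors $\delta_s\in[0,L_2]^N$, put

$$M_k=(1-h_s/S)\,\mathrm{Id}-\beta h_s\chi A^\top\Pi_k\operatorname{diag}(\delta_s)A .$$

By (S1), $0\preceq M_k\preceq(1-h_s/S)\mathrm{Id}$. We study the recursion

$$V_0=0,\qquad V_k=M_kV_{k-1}+A^\top\Pi_k\,\Xi_s+Y_k.\tag{S4}$$

**Lemma S3.** *Let $\Theta_s=C(1+\|A\|+\|T_s\|)^2$, with $C$ a large absolute constant. Let $\mathcal N$ be the Euclidean norm if the $V_k$ are vectors, or any $[\cdot]_q$ with $q\ge1$ if they are matrices. Then*

$$\mathcal N(V_k)+\mathcal N(O_sV)\le\Theta_s\sum_{r\le s}e^{-(t_s-t_r)}\Big(\Theta_r\,\mathcal N(\Xi_r)+\sum_{j\in r}\mathcal N(Y_j)\Big).$$

*Proof.* Consider one sweep with steps $1,\dots,S$, an initial vector $v_0$, a vector input $\Xi=\xi$, and $Y=0$. Drop the index $s$. Put $\rho=1-h/S$, $z=Ov$ and $\psi=\beta h\chi\,\delta\circ z$. Then

$$v_k=\rho v_{k-1}+A^\top\Pi_k(\xi-\psi).$$

Solving this gives $z=\Lambda Av_0+\Lambda T\Lambda'(\xi-\psi)$, where $\Lambda=\sum_k\rho^{k-1}\Pi_k$ and $\Lambda'=\sum_k\rho^{-k}\Pi_k$. Since $\rho^S\ge1/2$,

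$$|z|\le\|A\||v_0|+2\|T\|(|\xi|+|\psi|),\qquad|v_k|\le|v_0|+\|A\|(|\xi|+|\psi|).\tag{S5}$$

Expanding the square gives

$$|v_k|^2\le|v_{k-1}|^2+2\rho\langle z,\Pi_k(\xi-\psi)\rangle+2\|A\|^2\big(|\Pi_k\xi|^2+|\Pi_k\psi|^2\big).$$

By (S1), $2\rho z_n\psi_n\ge(2\|A\|^2+1)\psi_n^2$; when $\chi=0$ both sides vanish. Summing over $k$ yields

$$|\psi|^2\le|v_0|^2+2|z||\xi|+2\|A\|^2|\xi|^2 .$$

With (S5), this gives $|\psi|\le C(1+\|A\|+\|T\|)(|v_0|+|\xi|)$. Hence the linear maps from $(v_0,\xi)$ to $v_k$ and to $z$ have norm at most $C(1+\|A\|+\|T\|)^2$.

The same holds on any final segment of a sweep, where $T$ is replaced by a compression. An input $Y_j$ acts as an initial value for such a segment. Finally, the product of the $M_k$ over a full sweep $r$ has norm at most $e^{-h_r}$. All these maps act on matrices by left multiplication, so the claim follows by superposition. $\square$

The next two lemmas concern the vector recursion

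$$v_0=0,\qquad v_k=M_kv_{k-1}+\chi A^\top\Pi_k\,\xi_s+y_k.\tag{S6}$$

In both, $\omega$ and $\sigma$ are the weights of a set $I$, and constants may depend on $|I|$.

**Lemma S4.** *Assume A3. Let $\delta_s,\xi_s,y_k$ be smooth in $A$, and otherwise depend only on $(Z_j)$. Suppose that for all $n$, $s$ and $1\le q<2$,*

$$[\nabla_n\delta_s]_2\prec1,\qquad|\xi_{s,n}|+[\nabla_n\xi_s]_q+\sum_{k\in s}\big(d^{-1/2}|y_k|+[\nabla_ny_k]_q\big)\prec\sigma_s .$$

*Then for all $n$, $k$ and $1\le q<2$,*

$$d^{-1/2}|v_k|+|\langle a_n,v_k\rangle|+[\nabla_nv_k]_q+[\nabla_n(O_sv)]_q\prec\omega_s .$$

*Proof.* Lemmas S1 and S3 and (S3) give

$$|v_k|+|O_sv|\prec\sqrt d\,\omega_s.\tag{S7}$$

Put $\zeta_s=\xi_s-\beta h_s\,\delta_s\circ O_sv$. Then $|\zeta_s|\prec\sqrt d\,\sigma_s$ and

$$v_k=(1-h_s/S)v_{k-1}+\chi A^\top\Pi_k\zeta_s+y_k .$$

Fix $n$, and let $e_n$ be the $n$-th basis vector of $\mathbb R^N$. Let $\hat v_s=v_{k-1}$ for the step $k\in s$ with $n\in R_k$, and $\hat v_s=0$ if there is no such step. Then

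$$\nabla_n(O_sv)=O_s(\nabla_nv)+e_n\hat v_s^\top.\tag{S8}$$

Differentiating the recursion shows that $V=\nabla_nv$ solves (S4) with

$$\begin{aligned}\Xi_s&=\chi\nabla_n\xi_s+\zeta_s\nabla_n\chi-\beta h_s\chi\,\delta_{s,n}e_n\hat v_s^\top-\beta h_s\chi\operatorname{diag}(O_sv)\nabla_n\delta_s,\\ Y_k&=\nabla_ny_k+\chi\mathbf 1_{n\in R_k}\,\zeta_{s,n}\,\mathrm{Id}.\end{aligned}\tag{S9}$$

Here $\nabla_n\chi$ is a row vector of norm at most 1. The second and third terms of $\Xi_s$ have rank at most one. So the first three terms have $[\cdot]_q\prec\sigma_s$ for every $q<2$. It remains to control the last term of $\Xi_s$ and the scalar $\zeta_{s,n}$.

*Step 1: remove observation $n$ from the Hessian.* Let $\bar v$ solve (S6) with the same $\xi$ and $y$, but with $\delta_s$ replaced by $\bar\delta_s$, whose $n$-th entry is set to zero. Then (S7)–(S9) hold for $\bar v$, and $\bar\zeta_{s,n}=\xi_{s,n}\prec\sigma_s$. Moreover,

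$$[\operatorname{diag}(O_s\bar v)\nabla_n\bar\delta_s]_1\le d^{-1/2}|O_s\bar v|\;[\nabla_n\delta_s]_2\prec\omega_s .$$

The index $n$ is used at most once per sweep. Lemma S3 and (S3) therefore give $[\nabla_n\bar v_k]_1\prec\omega_s$. By Lemma S2, $\langle a_n,\bar v_k\rangle\prec\omega_s$.

*Step 2: restore it.* The difference $v-\bar v$ solves (S4) with $\Xi=0$ and

$$Y_k=-\beta h_s\chi\mathbf 1_{n\in R_k}\,\delta_{s,n}\langle a_n,\bar v_{k-1}\rangle\,a_n .$$

As $|a_n|\le\|A\|\prec1$, Lemma S3 gives $|v_k-\bar v_k|\prec\omega_s$. Hence $\langle a_n,v_k\rangle\prec\omega_s$, uniformly in $n$.

*Step 3: improve the Schatten index.* Every entry of $O_sv$ is now $\prec\omega_s$. Thus $\zeta_{s,n}\prec\sigma_s$. For $q<2$, define the finite exponent $r$ by $1/q=1/r+1/2$. Then

$$[\operatorname{diag}(O_sv)\nabla_n\delta_s]_q\le[\operatorname{diag}(O_sv)]_r\,[\nabla_n\delta_s]_2\prec\omega_s .$$

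Apply Lemma S3 to (S9), and then use (S8). $\square$

**Lemma S5.** *Assume A4, with $h_0$ small enough in terms of $\kappa$ and $L_2$. If $\xi_{s,n}\prec\sigma_s$ and $\sum_{k\in s}|y_{k,i}|\prec\sigma_s$ for all $s,n,i$, then every coordinate of the solution of (S6) satisfies $v_{k,i}\prec\omega_s$.*

*Proof.* Let $J=M_k\cdots M_{j+1}$ with $j\in r$ and $k\in s$, and put $t=t_s-t_r$. Then $\|J\|\le e^{1-t}$.

Let $\bar A$ have entries $|A_{ni}|$, and put $G=\bar A^\top\bar A$. Entrywise, $|M_k|\le\mathrm{Id}+\kappa L_2h_s\bar A^\top\Pi_k\bar A$. The mini-batches of a sweep are disjoint. So the product over any part of sweep $s$ is entrywise dominated by $\sum_{l\ge0}(\kappa L_2h_sG)^l$.

The norm $\|M\|_*=\max_i\sum_le^{\operatorname{dist}(i,l)}|M_{il}|$ is submultiplicative, and $\|G\|_*\le e\kappa^4$. For small $h_0$ it follows that $\|J\|_*\le e^{C(1+t)}$. A weighted geometric mean of the two bounds gives

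$$|J_{il}|\le\min\{e^{1-t},\,e^{C(1+t)-\operatorname{dist}(i,l)}\}\le Ce^{-3t/4}e^{-c\operatorname{dist}(i,l)}.$$

This bound is deterministic, and $\sum_le^{-c\operatorname{dist}(i,l)}\le C$ by A4. The total absolute input to coordinate $l$ during sweep $r$ is at most $\sum_n|A_{nl}||\xi_{r,n}|+\sum_{j\in r}|y_{j,l}|\prec\sigma_r$. Minkowski's inequality and (S3) conclude. $\square$

## 3 Sensitivity to the Step Sizes

**Proposition S6.** *Let $f$ be a local statistic. For every multi-index $\nu$, including $\nu=0$,*

$$\partial^\nu f(\theta_k)\prec\omega^\nu_s.\tag{S10}$$

*Let $\theta'$ be the run with the same noise and mini-batches but with $\epsilon_1=\dots=\epsilon_j=0$. Then for $k\ge jS$,*

$$f(\theta_k)-f(\theta_k')\prec e^{-(t_s-t_j)/2}.\tag{S11}$$

*Proof.* **The Gaussian part.** For $l\in r$ with $l\le k$, the coefficient of $Z_l$ in $w_k-\theta_0$ is

$$\sqrt{2/S}\;\epsilon_r\prod_{r'=r}^s(1-\epsilon_{r'}^2/S)^{n_{r'}},$$

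where $0\le n_{r'}\le S$, and $n_{r'}=S$ for $r<r'<s$. Each factor is bounded by $e^{|\epsilon|^2}$ for complex $\epsilon$, so its derivatives are bounded uniformly in $S$.

Let $\nu\ne0$ have least index $i$. The $\partial^\nu$ derivative of the coefficient vanishes unless $r\le i\le s$. In that case it is at most $CS^{-1/2}(|\epsilon_r|+\mathbf 1_{r=i})e^{-(t_s-t_r)}$. Summing squares shows that each coordinate of $\partial^\nu w_k$ is $\prec\omega_s^\nu$. The same holds for $\nu=0$. By Lemma S2 under A3, and by sparsity under A4,

$$d^{-1/2}|\partial^\nu w_k|+|\langle a_n,\partial^\nu w_k\rangle|\prec\omega_s^\nu.\tag{S12}$$

Under A3, (S8) also gives $[\nabla_n(O_s\partial^\nu w)]_2\prec\omega^\nu_s$.

**The induction claim.** Under A4, we claim that each coordinate of $\partial^\nu u_k$ is $\prec\omega_s^\nu$. Under A3, we claim that for all $n$ and $1\le q<2$,

$$d^{-1/2}|\partial^\nu u_k|+|\langle a_n,\partial^\nu u_k\rangle|+[\nabla_n\partial^\nu u_k]_q+[\nabla_n\partial^\nu z_s]_q\prec\omega^\nu_s,\tag{S13}$$

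and that $q=2$ is allowed when $\nu=0$. In both cases, the claim and (S12) imply that every entry of $\partial^\nu z_s$ is $\prec\omega_s^\nu$.

**Order zero.** By the mean value theorem, $\ell'(z_s)=\ell'(O_sw)+\delta_s\circ O_su$ for some $\delta_s\in[0,L_2]^N$. So $u$ solves (S6) with $y=0$ and $\xi_s=-\beta h_s\ell'(O_sw)$, whose entries are $\prec h_s$. Under A4, Lemma S5 proves the claim.

Under A3, Lemma S3 gives $|u_k|+|z_s|\prec\sqrt d$. Now put $\delta_s=\ell''(z_s)$ and $\zeta_s=-\beta h_s\ell'(z_s)$, so that $|\zeta_s|\prec h_s\sqrt d$. Differentiating (S2) shows that $\nabla_nu$ solves (S4) with

$$\Xi_s=\zeta_s\nabla_n\chi-\beta h_s\chi\,\delta_{s,n}e_n\hat\theta_s^\top,\qquad Y_k=\chi\mathbf 1_{n\in R_k}\,\zeta_{s,n}\,\mathrm{Id}.\tag{S14}$$

Both terms of $\Xi_s$ have rank at most one, so $[\Xi_s]_2\prec h_s$.

Apply this first to the run $\bar\theta$ in which $\ell_n$ is replaced by zero. There $Y=0$, so $[\nabla_n\bar\theta_k]_2\prec1$. Lemma S2 gives $\langle a_n,\bar\theta_k\rangle\prec1$.

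The difference $\theta-\bar\theta$ solves (S4), with $\delta_s$ given by the mean value theorem, $\Xi=0$, and

$$Y_k=-\beta h_s\chi\mathbf 1_{n\in R_k}\,\ell_n'(\langle a_n,\bar\theta_{k-1}\rangle)\,a_n .$$

Hence $|\theta_k-\bar\theta_k|\prec1$, and so $\langle a_n,\theta_k\rangle\prec1$. For the original run we now have $\zeta_{s,n}\prec h_s$. Then (S14), Lemma S3 and (S8) give (S13) with $q=2$.

**Higher orders.** Let $\nu\ne0$, and assume the claim at all lower orders. Differentiating (S2) shows that $v=\partial^\nu u$ solves (S6) with $\delta_s=\ell''(z_s)$ and

$$y_k=-S^{-1}\{\partial^\nu(h_su_{k-1})-h_sv_{k-1}\},\qquad\xi_s=-\beta\{\partial^\nu(h_s\ell'(z_s))-h_s\,\delta_s\circ O_sv\}.$$

Call $\mu$ *reduced* if it is obtained from $\nu$ by lowering $\nu_s$ by 1 or 2. This requires $\nu_s>0$. Since $h_s=\epsilon_s^2$, the vector $Sy_k$ is a combination of the $\partial^\mu u_{k-1}$ with $\mu$ reduced, with bounded coefficients.

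By the chain rule, $\xi_s$ is the sum of $-\beta h_s\,\delta_s\circ O_s\partial^\nu w$ and boundedly many terms

$$c\;\ell^{(r+1)}(z_s)\circ\partial^{\mu_1}z_s\circ\dots\circ\partial^{\mu_r}z_s,\qquad r\ge0,\quad0<|\mu_l|<|\nu| .\tag{S15}$$

In each term, either $c=\mathcal O(h_s)$ and $\sum_l\mu_l=\nu$, or $c=\mathcal O(1)$ and $\sum_l\mu_l$ is reduced.

Let $i$ be the least index of $\nu$. All inputs vanish for $s<i$, and $\omega^\nu_i=1$. For $s>i$, every reduced $\mu$ has least index $i$, and so does at least one $\mu_l$ in each term (S15). That factor supplies the weight $\omega_s^\nu$, and the other factors are $\prec1$. Therefore $\xi_{s,n}\prec\sigma_s^\nu$, and $y$ satisfies the hypotheses of Lemma S4 or S5 with $\sigma^\nu$. Under A4, Lemma S5 completes the step.

Under A3, we have $[\nabla_n\delta_s]_2\le L_3[\nabla_nz_s]_2\prec1$. By the product rule, each term of $\nabla_n\xi_s$ is a diagonal matrix times one of $\nabla_nz_s$, $\nabla_n\partial^{\mu_l}z_s$ or $\nabla_n(O_s\partial^\nu w)$.

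Given $q<2$, choose $q'\in(q,2)$ and a finite $r'$ with $1/q=1/r'+1/q'$. Bound the diagonal matrix in $[\cdot]_{r'}$ through its entries, and the Jacobian in $[\cdot]_{q'}$ by the bounds already proved. The weights multiply as before, so $[\nabla_n\xi_s]_q\prec\sigma_s^\nu$. Lemma S4 now gives (S13), since $\partial^\nu z_s=O_sv+O_s\partial^\nu w$.

**Proof of (S10).** We have shown $\langle b,\partial^\nu\theta_k\rangle\prec\omega_s^\nu$ when $b$ is a row, and under A4 when $b$ is a coordinate vector. For a new row, the same bound follows from the Euclidean estimate and independence. Apply the chain rule to $\varphi$. Its derivatives at the probed values are $\prec1$. For $\nu\neq0$, one factor in each term carries the least index of $\nu$.

**Proof of (S11).** Let $v_k=\theta_k-\theta_k'$ for $k\ge jS$, and $v_k=0$ before. Then $v$ solves (S6) with $\xi=0$, the single input $y_{jS}=\theta_{jS}-\theta_0$, and

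$$\delta_s=\int_0^1\ell''\big(z_s'+x(z_s-z_s')\big)\,dx .$$

The order-zero bounds for the two runs verify the hypotheses of Lemma S4 or S5 with $I=\{j\}$. Hence $\langle b,v_k\rangle\prec e^{-(t_s-t_j)/2}$ for every probe. The mean value theorem for $\varphi$ gives (S11). $\square$

**Remark S7.** Consider the isotropic case of Section 5.1 of the main text. The laws of $\partial^\nu\theta_k$ and $\theta_k-\theta'_k$ are invariant under orthogonal maps fixing $\theta^\star$. For any such vector $v$, split it along $\theta^\star$ and its orthogonal complement. The condition on $\theta^\star$ and the moments of the uniform law on a sphere give $\|v_i\|_p\le Cd^{-1/2}\|\,|v|\,\|_p$. So Proposition S6 holds with coordinate probes, and so do the proofs below.

## 4 Asymptotic Analysis: Proof of Theorem 1

The mini-batches are random again. Proposition S6 is uniform over their choice, so it still holds. Let $\mathcal P$ be the space of smooth functions whose derivatives of all orders have polynomial growth. In Steps 1–3, the design and the probes are fixed.

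**Step 1: invariant laws.** A sweep is a random map with Lipschitz constant at most $e^{-h}$, and the image of a point has all moments. Its backward iterates therefore converge in every $L^p$, to a limit that does not depend on the starting point. So $\pi_h$ exists, is unique and has all moments. Also $\mu Q_h^kg\to\pi_h(g)$ for $g\in\mathcal P$ and every law $\mu$ with all moments.

**Step 2: derivatives in $h$.** Define $\mathcal D^j_\epsilon g=\partial_\epsilon^j(Q_{\epsilon^2}g)$, using the parametrization (S2). These operators preserve $\mathcal P$.

The function $G(\epsilon)=Q_{\epsilon^2}g(\theta)$ is smooth, and it is even because the noise is symmetric. As in [24],

$$\frac{d}{dh}G(\sqrt h)=\frac12\int_0^1G''(x\sqrt h)\,dx,$$

and the right side is again a smooth even function of $\sqrt h$. By induction, $Q_hg$ is smooth in $h\in[0,h_0]$, and $\partial_h^jQ_h$ is an *average* of the $\mathcal D_\epsilon^{2j}$. By this we mean an integral over $\epsilon\in[0,\sqrt{h_0}]$ against a deterministic positive measure of mass at most 1.

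Put $\mathcal A_h=(Q_h-\mathrm{Id})/h=\int_0^1(\partial_hQ)_{xh}\,dx$. For $0<\eta\le h$ and $l\ge1$, Taylor's formula gives

$$\mathcal A_h-\mathcal A_\eta=\sum_{j=1}^{l-1}(h-\eta)^j\mathcal B_j+(h-\eta)^l\mathcal B_{l,h}.\tag{S16}$$

Here $\mathcal B_j$ and $\mathcal B_{j,h}$ are averages of the $\mathcal D_\epsilon^{2j+2}$, and $\mathcal B_j$ does not depend on $h$.

**Step 3: the limit $h\to0$.** By A2, each loss enters a sweep with mean weight $\beta SB/N=1$. Hence $\mathcal A_0=\Delta-\langle\nabla U,\nabla\rangle$. For $g\in\mathcal P$, the difference $|\mathcal A_hg-\mathcal A_0g|$ is at most $h$ times a polynomial.

For a fixed design the $\Theta_s$ are bounded. Lemma S3, applied to $u$ as at order zero above, then bounds all moments of $\pi_h$ uniformly in $h$. Since $\pi_h(\mathcal A_hg)=0$, every limit point $\mu$ of $\pi_h$ satisfies $\mu(\mathcal A_0g)=0$ for $g\in C_c^\infty$.

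The drift is Lipschitz, so the martingale problem is well posed. By Echeverría's theorem [23, Theorem 4.9.17], $\mu$ is invariant for the Langevin diffusion. Strong convexity gives $\mu=\pi$. Thus $\pi_h(g)\to\pi(g)$ for $g\in\mathcal P$.

**Step 4: a uniform bound.** For $h,\eta\in(0,h_0]$, $|\epsilon_i|\le\sqrt{h_0}$ and $j_1,\dots,j_r\ge1$, we claim that

$$\big\|\pi_h\big(\mathcal D^{j_r}_{\epsilon_r}Q_\eta^{k_r}\cdots\mathcal D^{j_1}_{\epsilon_1}Q_\eta^{k_1}f\big)\big\|_p\le Ce^{-\eta(k_1+\dots+k_r)/2}.\tag{S17}$$

To see this, run $K$ sweeps of length $h$ from $\theta_0$. Then run one sweep with parameter $\epsilon_r$, then $k_r$ sweeps of length $\eta$, and so on. With $\delta_{\theta_0}Q_h^K$ in place of $\pi_h$, the quantity in (S17) is the conditional expectation, given the design and the probes, of a mixed derivative of $f$ at the last iterate. Differentiation under the expectation is justified by polynomial growth in the noise.

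A time of at least $\eta\sum_ik_i$ follows the first differentiated sweep. So (S10) gives the bound for each $K$. Step 1 and Fatou's lemma give (S17). In the same way, $\|\pi_h(f)\|_p\le C$.

Write $\mathcal R=\eta\sum_{k\ge0}Q_\eta^k$, with the convention that sums over $k$ are taken after integration against the invariant law. Since $\eta\sum_ke^{-\eta k/2}\le3$, (S17) shows that each series

$$\pi_{h'}\big(\mathcal B_{j_r}\mathcal R\cdots\mathcal B_{j_1}\mathcal Rf\big),\qquad0<h'\le h_0,$$

converges absolutely in $L^p$ and almost surely. Its norm is bounded uniformly in $\eta$ and $h'$. The same holds with $\mathcal B_{j_r,h}$ in place of $\mathcal B_{j_r}$.

**Step 5: the expansion.** Let $g\in\mathcal P$. Telescoping $\pi_h(Q_\eta^kg)$ in $k$, and using $\pi_h\mathcal A_h=0$, gives the classical perturbation identity [19]

$$\pi_h(g)=\pi_\eta(g)+\eta\sum_{k\ge0}\pi_h\big((\mathcal A_h-\mathcal A_\eta)Q_\eta^kg\big).$$

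Apply it to $f$, and insert (S16) with $l=m$. Apply it again to each term of accumulated order $j<m$, now with $l=m-j$. After at most $m$ rounds we obtain, almost surely,

$$\pi_h(f)=\sum_{j=0}^{m-1}c_j^\eta(h-\eta)^j+(h-\eta)^m\!\!\sum_{j_1+\dots+j_r=m}\!\!\pi_h\big(\mathcal B_{j_r,h}\mathcal R\,\mathcal B_{j_{r-1}}\mathcal R\cdots\mathcal B_{j_1}\mathcal Rf\big),$$

where the last sum is over compositions into positive integers, and

$$c_0^\eta=\pi_\eta(f),\qquad c_j^\eta=\sum_{j_1+\dots+j_r=j}\pi_\eta\big(\mathcal B_{j_r}\mathcal R\cdots\mathcal B_{j_1}\mathcal Rf\big).$$

Step 4 justifies the rearrangements. It also gives $\|c_j^\eta\|_p\le C$, and bounds the remainder by $Ch^m$ in $L^p$.

Choose a sequence $\eta\to0$ along which each $c_j^\eta$ converges weakly in $L^2$ to some $c_j$. By boundedness, the convergence is weak in every $L^p$ with $2\le p<\infty$. Step 3 gives $c_0=\pi(f)$. Weak lower semicontinuity of the norm yields the expansion in Theorem 1. The defining property of the weights $\alpha_j$ then gives (4). $\square$

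## 5 Non-asymptotic Analysis: Proof of Theorem 2

Consider one chain with sweep length $h$, and put $F_s=f(\theta_{sS})$. Let $\mathcal G$ be generated by the design and the probes. For $j\le s$, let $F_s'$ be the value for the run $\theta'$ of (S11), which stays at $\theta_0$ during the first $j$ sweeps.

Given $\mathcal G$, the variable $F_s'$ has mean $Q_h^{s-j}f(\theta_0)$. Take conditional expectations in (S11), and let $j\to\infty$ with $s-j=l$ fixed. Fatou's lemma gives

$$\|Q_h^lf(\theta_0)-\pi_h(f)\|_2\le Ce^{-lh/2}.\tag{S18}$$

Given $\mathcal G$, the variable $F_s'$ is also independent of $F_j$. Therefore

$$\mathbb E\,|\operatorname{Cov}(F_j,F_s\mid\mathcal G)|\le\|F_j\|_2\,\|F_s-F_s'\|_2\le Ce^{-(s-j)h/2}.$$

**Proof of a).** The average $K^{-1}\sum_{s\le K}F_s$ has expected conditional variance at most $C/(Kh)$. By (S18), its conditional mean is within $C\min\{1,1/(Kh)\}$ of $\pi_h(f)$ in $L^2$. So its mean squared distance to $\pi_h(f)$ is at most $C/(Kh)$.

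Apply this with $(h/j,jK)$ in place of $(h,K)$, for $j=1,\dots,m$. Minkowski's inequality and (4) prove a), for any coupling of the chains.

**Proof of b).** The function $f$ is Lipschitz with constant $\kappa\|A\|/\sqrt N$. Given $\mathcal G$, the only randomness is the Gaussian noise, and $\|\partial\theta_k/\partial Z_l\|\le\sqrt{2\gamma}\,(1-\gamma)^{k-l}$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}(F_K\mid\mathcal G)\le\frac{\kappa^2\|A\|^2}N\sum_{l\ge0}2\gamma(1-\gamma)^{2l}\le\frac{2\kappa^2\|A\|^2}N .$$

Combine this with (S18) for each of the $m$ chains, and with (4). $\square$

## 6 Proof of Theorem 3

Fix a smooth $\Psi$ that vanishes on $(-\infty,0]$, with $0\le\Psi''\le1$ and $\Psi''=1$ on $[1,\infty)$. Then $0\le\Psi'(x)\le x_+$ and $|\Psi'(x)-x_+|\le1$. Define

$$U(\theta)=\tfrac12|\theta|^2+\Psi\big(|\theta|-(1+h/8)\sqrt d\,\big).$$

The eigenvalues of the Hessian are $1+\Psi''$ and $1+\Psi'/|\theta|$, which lie in $[1,2]$. The second term of $U$ vanishes for $|\theta|\le1$, and the $j$-th derivative of the Euclidean norm is at most $C_j|\theta|^{1-j}$. This gives the bounds on $D^jU$.

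Let $0<s\le h$. The map $\theta\mapsto\theta-s\nabla U(\theta)$ fixes the origin and is $(1-s)$-Lipschitz. Under $\pi_s$, the variable $R=|\theta|/\sqrt d$ therefore satisfies $\mathbb ER^2\le2$. The Gaussian Poincaré inequality, used as in Section 5, gives $\operatorname{Var}R\le2/d$. Stationarity of the second moment gives

$$\pi_s\big(\langle\theta,\nabla U\rangle-\tfrac s2|\nabla U|^2\big)=d.$$

These three facts also hold for $s=0$ with $\pi_0=\pi$, by integration by parts and the Brascamp-Lieb inequality.

Put $\mathsf g(r)=r+(r-1-h/8)_+$ and $\rho=\mathbb ER$. The gradient is radial, and $|\nabla U|/\sqrt d=\mathsf g(R)+\mathcal O(d^{-1/2})$. As $\mathsf g$ is Lipschitz,

$$\rho\,\mathsf g(\rho)-\tfrac s2\,\mathsf g(\rho)^2=1+\mathcal O(d^{-1/2}).$$

Since $\rho\le\sqrt2$ and $|\rho\,\mathsf g(\rho)-1|\ge|\rho-1|$, the number $x=\rho-1$ is $\mathcal O(h+d^{-1/2})$. Expanding,

$$2x+(x-h/8)_+=s/2+\mathcal O(h^2+d^{-1/2}).$$

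The left side has a Lipschitz inverse. Up to the stated error, $x=s/4$ for $s\le h/2$, and $x=5h/24$ for $s=h$. By rotation invariance, $\pi_s(f)=\mathbb ER^2$. Thus, for $s\in[0,h/2]\cup\{h\}$,

$$\pi_s(f)=1+\frac s2-\frac h{12}\mathbf 1_{s=h}+\mathcal O(h^2+d^{-1/2}).$$

For $m\ge2$, the weights $\alpha_j$ cancel the linear term. The extrapolation error is therefore $-\alpha_1h/12+\mathcal O_m(h^2+d^{-1/2})$, and $|\alpha_1|=1/(m-1)!$. $\square$
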